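# Actions on a Deadline: Second-Order Rate-Reward Trade-off in Markov Decision Processes at Regular Reward Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

The controller of a finite Markov decision process (MDP) can send a message to an observer of the states by giving up some reward. Wu, Chen and Gündüz found the limiting trade-off and posed its finite-blocklength version: how many messages $M^*$ can be sent in $n$ steps with error probability $\sigma$ and expected reward at least $nV$? We study this question for fixed $\sigma\in(0,1)$, under a nondegeneracy condition on the optimal policy that we call regularity. When the first-order rate $C$ is below the zero-error capacity of the MDP, we prove
$$\log M^*=nC-\kappa\log n+o(\log n)$$
and give $\kappa$ in closed form. The coefficient has three regimes, and adding noise to the transitions can lower it from $1/2$ to $0$. Without the zero-error condition, the expansion holds with one additional term. That term is $O(\log n)$ and is defined by codes of polylogarithmic length. We do not evaluate it in closed form.

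## 1 Introduction

An agent with no dedicated link can still communicate, because its actions change what others see. Wu et al. (2025) model this as the *action-state channel*, whose input is the action of an MDP and whose output is the next state. They express its capacity under a reward constraint as a convex program.

Their operational problem, **P3**, has a deadline. It asks for the largest rate at a given blocklength, error probability and average reward. They approach it with a learned code, and observe that access to past transitions improves that code considerably. The capacity formula does not say how much a deadline costs, or how an optimal encoder uses the past.

The usual cost of a deadline is of order $\sqrt n$. Here the controller can spend reward to make up for bad luck, and the cost is at most logarithmic. Its size depends on how much of the luck the receiver can see. Correcting visible fluctuations distorts the law of the states, which reduces the rate. Fluctuations known only to the controller can be corrected, up to a threshold, with almost no distortion.

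**Contributions.** All results concern regular reward levels and a fixed error probability in $(0,1)$.

1. We solve P3 up to $o(\log n)$ nats, in closed form, when the first-order rate is below the zero-error capacity.
2. Without that condition, we reduce P3, to the same accuracy, to the same closed form and a problem at polylogarithmic blocklength.
3. We develop a converse based on weighted martingales of Hardy type, and a matching code based on a Gaussian filter for the accumulated information.

## 2 Related work

Sokota et al. (2022) study communication through an MDP whose actions are observed. Single-letter feedback capacities of Markov channels go back to Chen & Berger (2005). Chen & Gündüz (2026) give a reliable scheme that preserves a prescribed policy. Zero-error feedback capacity can be computed by dynamic programming (Zhao & Permuter, 2010).

For memoryless channels, the second-order term has order $\sqrt n$ under an almost-sure cost constraint (Kostina & Verdú, 2015), or under constraints on both mean and variance (Mahmood & Wagner, 2024). Under an expected power constraint, the Gaussian channel without feedback loses order $\sqrt{n\log n}$ (Yang et al., 2015).

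Two results are closest to ours. Truong et al. (2017) treat the Gaussian channel with feedback and expected power. They bound its second-order term between a negative iterated logarithm and $O(\sqrt{n\log n})$. Schulte & Geiger (2017) find the loss $\frac12\log n$ for noiseless binary distribution matching. We know of no earlier determination of the coefficient for a noisy channel with fixed length, feedback and expected cost. Yavas (2026) treats variable-length codes, and Zong (2026) treats fixed-length error exponents without costs.

Several ingredients of our proofs are borrowed:

- Abandoning a fraction of the messages is the power-control argument of Yang et al. and Truong et al.
- Steering the information density of a random code follows Wagner et al. (2020). Sending a position in the receiver's list follows Ahlswede (1973).
- Logarithmic costs of steering to a deadline are familiar from online knapsack problems (Lueker, 1998).
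- Our filter is inspired by Schalkwijk & Kailath (1966) and by the inconspicuous trading of Kyle (1985) and Back & Pedersen (1998).
- Singular channels also play a special role in third-order expansions (Altuğ & Wagner, 2014).

*Notations:* Logarithms are natural and $\ell=\log n$. We write $f_t=f(s_t,x_t,s_{t+1})$. The positive constants $K,c$ do not depend on $n$ and may change between occurrences.

## 3 Preliminaries and System Model

**MDP.** The state set $\mathcal S$ and action set $\mathcal X$ are finite. The kernel is $T(s'|s,x)$, the reward is $r(s,x)$, and the optimal average reward is $V_{\max}$.

**Codes.** A message $\mu$ is uniform on $M$ values and independent of $s_1$. The action $x_t$ is a deterministic function of $(\mu,s_1,\dots,s_t)$. The receiver decodes from $s_1,\dots,s_{n+1}$, with average error probability $P_e$. Problem P3 asks for
$$M^*(n,V,\sigma)=\max\Big\{M:\ P_e\le\sigma,\ \ \mathbb E\sum_{t\le n}r_t\ge nV\Big\}.$$
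Our bounds hold uniformly over the law of $s_1$, so they also apply to consecutive blocks.

If a fraction $\sigma$ of the messages is abandoned and earns $V_{\max}$, the others need only earn
$$W=\frac{V-\sigma V_{\max}}{1-\sigma}.$$
Put $\gamma=V_{\max}-W$.

**Regular reward levels.** Let $\pi$ be a stationary policy with average reward $W$ and irreducible state kernel $Q=\sum_x\pi T$. Suppose that $\lambda>0$, $g\in\mathbb R$ and $h:\mathcal S\to\mathbb R$ satisfy
$$\Delta(s,x):=g+h(s)-\lambda r(s,x)-D\big(T(\cdot|s,x)\|Q(\cdot|s)\big)-\sum_{s'}T(s'|s,x)h(s')\ge0.\tag{1}$$
Call $(s,x)$ *active* if $\pi(x|s)>0$. The level $W$ is *regular* if these objects exist and:

- **(R1)** $\Delta$ vanishes exactly on the active pairs.
- **(R2)** In each state, the active rows $T(\cdot|s,x)$ are linearly independent.
- **(R3)** The occupation measures supported on active pairs do not all have the same reward.

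By (1), $Q$ is positive on every possible transition. Let $\rho$ be its stationary law, and put $p=\rho\pi T$ and $i=\log(T/Q)$. Averaging (1) over occupation measures shows that $\pi$ solves the convex program of Wu et al. Thus their capacity at reward $W$ is $C=\mathbb E_p\,i$, and $g=C+\lambda W$.

Regularity is generic in the following sense. Here $I(w,T)$ is the conditional mutual information $I(X;S^+|S)$ under the occupation measure $w$.

**Lemma 1.** *Fix a communicating kernel $T$ and $\lambda>0$. For Lebesgue-almost every $r$, each maximizer of $I(w,T)+\lambda\sum wr$ with $I(w,T)>0$ has a regular reward level.*

## 4 The Second-Order Rate-Reward Trade-off

All proofs are in Appendix B. By Poisson's equation, we can choose $h_1$ so that
$$j(s,x,s')=i(s,x,s')-C+h_1(s')-h_1(s)$$
has zero mean given $s$ under $p$. We work in the subspace of $L^2(p)$ with this property.

Let $\mathcal H_X$ consist of its functions of $(s,x)$, and $\mathcal H_Y$ of its functions of $(s,s')$. Write $\Pi f=\mathbb E_p[f|s,s']$. By (R2), $\Pi$ is injective on $\mathcal H_X$. Define:

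- $\phi$, the unique element of $\Pi\mathcal H_X$ with $\mathbb E_p[\phi|s,x]=\mathbb E_p[j|s,x]$. It represents the linear functional $\Pi a\mapsto\langle j,a\rangle$.
- $e$, the orthogonal projection of $j$ on $\{f\in\mathcal H_Y:\mathbb E_p[f|s,x]=0\}$, which is the orthogonal complement of $\Pi\mathcal H_X$ in $\mathcal H_Y$.
- $\xi=j-\phi-e$.

Both $e$ and $\xi$ have zero mean given an active pair, and $e$ is orthogonal to $\phi$ and $\xi$. Put
$$\nu=\|\phi\|,\qquad\alpha=\|e\|/\nu,\qquad\beta=\|\xi\|/\nu,$$
where $\nu>0$ by Appendix A. The second-order coefficient is
$$\boxed{\ \kappa=\frac{\alpha^2}{2}+\begin{cases}1/2,&\beta=0,\\ 0,&0<\beta\le1,\\ (\beta-1)^2/2,&\beta>1.\end{cases}\ }\tag{2}$$
The case $\beta=0$ occurs exactly when $j=\Pi j$. This is the *singular* case, in which all active actions that can cause a given transition do so with equal probability.

We also need the cost of finishing a block. Let $m=\lceil\ell^{300}\rceil$, where the exponent has not been optimized. Define
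$$F_n=\min\Big\{mg-\log M-\lambda\,\mathbb E\sum_{t\le m}r_t+\lambda\gamma nP_e\Big\},\tag{3}$$
with the minimum over initial states and codes of length $m$ with $M\le|\mathcal S|^m$. The last term prices a late error by the reward that abandoning the message at the start would have saved.

**Theorem 1.** *If $\sigma\in(0,1)$ and $W$ is regular, then*
$$\log M^*(n,V,\sigma)=nC-\kappa\log n-F_n+o(\log n).$$

Let $C_0$ be the zero-error capacity with rewards ignored. It is the supremum of rates attained by error-free codes at all large lengths and from every initial state. For example, $C_0\ge\log2$ if every state has two actions with disjoint sets of outcomes.

**Theorem 2.** *If $W$ is regular, then $-K\le F_n\le K\log n$. If also $C<C_0$, then $F_n=O(\sqrt{\log n})$, so for $\sigma\in(0,1)$,*
$$\log M^*(n,V,\sigma)=nC-\kappa\log n+o(\log n).$$
*If instead all transition probabilities are positive, then $F_n\ge c\log n$ for large $n$.*

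The last assertion shows that $F_n$ cannot be dropped in general.

Formula (2) has an informal reading. The total information must be nearly constant at the deadline, so $\sum\phi_t$ must offset $\sum(e_t+\xi_t)$. Offsetting the visible noise $e$ costs $\alpha^2/2$. The correction for $\xi$ fits inside the natural fluctuations of $\phi$ as long as $\beta\le1$. In the singular case the controller has no private knowledge of its luck, and the fluctuations of $\phi$ must themselves be removed.

## 5 A Coding Scheme That Hides Its Corrections

Fix $\kappa'>\kappa$.

**1) Overall workflow.** A random code occupies almost the whole block. Its policy runs in stages and steers the accumulated information to a target. The controller then sends the likelihood rank of its message with a short code attaining (3). Abandoned messages are added last.

**2) Directions of control.** Let $a_0\in\mathcal H_X$ satisfy $\Pi a_0=\phi$. For small $\theta$, the policy $\pi_\theta=\pi(1+\theta a_0)$ has state kernel $Q_\theta=Q(1+\theta\phi)$.

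If $\beta>0$, choose $\zeta>\beta$ with $\alpha^2+(\zeta-1)^2\le2\kappa'$. Since $\Pi j-e\in\Pi\mathcal H_X$, there is $a\in\mathcal H_X$ with
$$\Pi(j+a)=e+(1-\zeta)\phi.\tag{4}$$
Put $d_+=\|j-\Pi j\|^2$ and $d_-=(\zeta^2-\beta^2)\nu^2$. Both are positive.

**3) One stage.** A stage starts $N$ steps before the target time, with information surplus $z$. It lasts $N-N'$ steps, where $N'=\lceil N^{0.9}\rceil$. Write $\tau_t=N-t+1$.

If $\beta>0$, set $a_t=0$ for $t\le t_1=\lfloor d_-(N-N')/(d_++d_-)\rfloor$, and $a_t=a$ afterwards. Let $\bar v_t$ start at $N'$, rise by $d_+$ in each of the first $t_1$ steps, and then fall by $d_-$ per step. It ends at $N'+O(1)$. If $\beta=0$, set $a_t=0$ and $\bar v_t=N'$ throughout.

The controller keeps a visible surplus $b_t$, a hidden surplus $y_t$ and a variance $v_t$. Initially $b_1=z$, $v_1=N'$ and $y_1\sim\mathcal N(0,N')$. It chooses action $x$ with probability
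$$\pi(x|s_t)\Big(1+\theta_ta_0(s_t,x)+\frac{y_t}{v_t}a_t(s_t,x)\Big),\qquad\theta_t=-\frac{b_t}{\nu^2\tau_t}.$$
After a transition $s\to s'$, it computes
$$A_x=\frac{\pi_{\theta_t}(x|s)T(s'|s,x)}{Q_{\theta_t}(s'|s)},\qquad B_x=\frac{\pi(x|s)a_t(s,x)T(s'|s,x)}{Q_{\theta_t}(s'|s)},$$
$$\hat j_t=\sum_x\big(A_x\,j(s,x,s')+B_x\big),\qquad k_x=j(s,x,s')-\hat j_t,$$
where $x$ ranges over the actions that can cause this transition. It then updates
$$b_{t+1}=b_t+\hat j_t,\qquad y_{t+1}=y_t+k_{x_t},\qquad v_{t+1}=v_t+\sum_x(A_xk_x^2+2B_xk_x).$$

The stage *stops* at the first time, including the terminal time, at which
$$|\theta_t|>N^{-0.44},\qquad|v_t-\bar v_t|>N'/2,\qquad\text{or}\qquad|y_t|>N^{0.01}\sqrt{v_t}.\tag{5}$$
After stopping it uses $\pi$. Its action probabilities are therefore always $\pi(x|s)(1+O(N^{-0.44}))$.

Let $\mathbb Q$ denote the law of the chain $Q$, with the same initial law as the process under discussion.

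**Lemma 2.** *Let $W$ be regular, $N$ large and $|z|\le N^{0.52}$. From every initial state, the state law $P$ of the stage and the final surplus $z'=z+\sum j_t$ satisfy*
$$D(P\|\mathbb Q)\le\kappa'\log(N/N')+K(1+z^2/N),$$
$$\mathbb E z'^2\le KN',\qquad\Pr(|z'|>KN^{0.46})\le\exp(-N^{0.015}).$$

## 6 Examples

**Example 1: Deterministic transitions.** At every regular level, $\alpha=\beta=0$ and $C<C_0$. The loss is $\frac12\log n$, in agreement with Schulte & Geiger.

**Example 2: A slippery ring.** A robot on a ring of at least three cells can stay, move left or move right. A move goes the wrong way with probability $\epsilon<1/2$. Moving and staying are distinguishable, so $C_0\ge\log2$. With $H_b$ the binary entropy, put
$$C_\epsilon=\log2-H_b(\epsilon),\qquad V_\epsilon=\epsilon(1-\epsilon)\log^2\tfrac{1-\epsilon}{\epsilon}.$$
Suppose that either moving or staying costs one unit. If the optimal policy moves with probability $q$, then
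$$C=H_b(q)+qC_\epsilon,\quad\lambda=\Big|C_\epsilon+\log\tfrac{1-q}{q}\Big|,\quad\alpha=0,\quad\beta^2=\frac{V_\epsilon}{\lambda^2(1-q)}.$$

When moving is costly and $0<q\le1/5$, we have $C<\log2$ and $\beta<1$. Hence $\log M^*=nC+o(\log n)$ for every $\epsilon\in(0,1/2)$, while the noiseless robot loses $\frac12\log n$.

When staying is costly, $\epsilon=0.1$ and $q=0.99$, we get $C\approx0.42<\log 2$, $\beta\approx1.56$ and $\kappa\approx0.16$. So all three regimes occur below the zero-error capacity.

**Example 3: Lucky Wheel.** This environment of Wu et al. is singular. The pointer stays put with probability $0.2$, and then $j=-C$. This gives $\|e\|^2=C^2/4$ and $\kappa=\frac12+C^2/(8\nu^2)$ at regular levels. Here $C_0=0$, and we have not evaluated $F_n$.

## 7 Conclusion

At regular reward levels and fixed error probability, a deadline costs at most logarithmically many nats. The cost splits into an explicit steering term and a finishing term, and the latter is negligible below the zero-error capacity. A closed form for the finishing term in general remains open, as do nonregular levels. Our results are asymptotic, and the codes are not claimed to be computationally efficient.

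# Appendix

## A Notation and Definitions

**Bellman identities.** Since $Q$ is irreducible, the MDP is communicating. The average-reward optimality equation (Puterman, 1994, Chapter 9) gives $h_0$ such that
$$\Delta^0(s,x)=V_{\max}+h_0(s)-r(s,x)-\sum_{s'}T(s'|s,x)h_0(s')$$
is nonnegative and vanishes for some action in each state. Telescoping gives, for any encoder,
$$\sum_{t\le k}(i_t+\lambda r_t+\Delta_t)=kg+\sum_{t\le k}U_t+O(1),\tag{6}$$
$$\sum_{t\le k}(r_t+\Delta^0_t)=kV_{\max}+\sum_{t\le k}U^0_t+O(1).\tag{7}$$
Here $U$ and $U^0$ are bounded and have mean zero under each $T(\cdot|s,x)$.

**Tilted policies.** By (1), the mean of $j$ under an active occupation measure with reward $W'$ is $\lambda(W-W')$. So (R3) implies $\nu>0$.

Write $\nu^2(s)=\mathbb E_p[\phi^2|s]$. Under $\pi_\theta$, the mean of $j$ given $s$ is $\theta\nu^2(s)$. Hence $\pi_\theta$ has the smooth information rate $I(\theta)=C+\nu^2\theta+O(\theta^2)$ and reward $W-\nu^2\theta/\lambda+O(\theta^2)$. In particular, $C>0$ and $\gamma>0$. Fix $\eta_0>0$ so that $I$ has a smooth local inverse on $[C-3\eta_0,C+3\eta_0]$.

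**Lemma 3 (averaging).** *Let $s_t$ and real weights $\omega_t$ be adapted to a filtration, and let $Q_t$ be the conditional law of $s_{t+1}$. If $\rho f=0$, then $\sum_{t\le k}\omega_tf(s_t)$ is a martingale with increments at most $K|\omega_t|$, plus a remainder bounded by*
$$K\Big(|\omega_1|+\sum_{t<k}|\omega_{t+1}-\omega_t|+\sum_{t\le k}|\omega_t|\,\|Q_t-Q(\cdot|s_t)\|_1\Big).$$
*The same holds for $Q_\theta$ and its stationary law, uniformly for small $\theta$.*

*Proof.* Solve $f=\psi-Q\psi$ and write
$$f(s_t)=[\psi(s_{t+1})-Q_t\psi]+[Q_t\psi-Q\psi(s_t)]+[\psi(s_t)-\psi(s_{t+1})].$$
Multiply by $\omega_t$ and sum the last bracket by parts. ∎

**Random codes.** A randomized policy is a deterministic function of a seed. Give each message an independent seed. After $t$ steps, let
$$\iota_t=\sum_{u\le t}\log\frac{T(s_{u+1}|s_u,x_u)}{P(s_{u+1}|s_1,\dots,s_u)},$$
where $P$ is the state law of the policy.

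Let $O_t$ be the total likelihood of the false messages divided by that of the true one. The likelihood rank of the true message is at most $1+O_t$. An independent seed has mean likelihood equal to the probability of the path, so
$$\mathbb E[O_t\mid\text{true seed, path}]\le Me^{-\iota_t}.\tag{8}$$

## B Technical Proofs

Sections B.3–B.5 do not use Theorem 1, except for the displayed consequence in Theorem 2.

### B.1 Proof of Theorem 1: converse

Take a feasible code with error $\varepsilon\le\sigma$. Let $\mathcal C$ be the event of correct decoding, and let $\mathbb P',\mathbb E'$ denote conditioning on it. Let $\mathcal G_t$ be generated by $s_1,\dots,s_t$, and $\mathcal F_t$ by these and $\mu$. Put
$$Z_t=\mathbb P(\mathcal C|\mathcal F_t),\quad Q_t=\mathbb P'(s_{t+1}=\cdot\,|\mathcal G_t),\quad d_t=D(Q_t\|Q(\cdot|s_t)).$$
Note that $D(\mathbb P'\|\mathbb P)\le-\log(1-\sigma)$.

**Step 1: accounting for the loss.** On $\mathcal C$ the states determine the message. So the log-density of their $\mathbb P'$-law with respect to $\mathbb Q$ is
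$$\Lambda=\sum_{t\le n}i_t-\log\big(M(1-\varepsilon)\big),\qquad\mathbb E'\Lambda=\mathbb E'\sum d_t+O(1).\tag{9}$$
Define
$$L=\mathbb E'\sum(d_t+\Delta_t)+\frac{\lambda}{1-\varepsilon}\mathbb E\Big[1_{\mathcal C^c}\sum\Delta^0_t\Big],\qquad\Gamma=\mathbb E\Big[1_{\mathcal C}\sum(U_t-\lambda U^0_t)\Big].$$
Apply (6) on $\mathcal C$ and (7) on its complement. Since $V\ge(1-\varepsilon)W+\varepsilon V_{\max}$, the reward constraint gives
$$nC-\log M\ge L-\Gamma/(1-\varepsilon)-K.\tag{10}$$

**Step 2: errors must be decided early.** Put $\omega_t=Z_t(1-Z_t)$ and $\Omega=\sum\mathbb E\omega_t$. Given $\mathcal F_t$, let $\upsilon_t$ be the $\ell^1$ distance between the laws of $s_{t+1}$ conditioned on $\mathcal C$ and on $\mathcal C^c$.

Step $t$ contributes at most $K\mathbb E[\omega_t\upsilon_t]$ to $|\Gamma|$. Pinsker's inequality gives $\mathbb E[\omega_t\upsilon_t^2]\le2I(1_{\mathcal C};s_{t+1}|\mathcal F_t)$, and these mutual informations sum to at most $\log2$. Hence $|\Gamma|\le K\sqrt\Omega$.

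For $\eta>0$, let $\Xi^\eta_t=\max_{0\le t'\le t}\sum_{u\le t'}(\gamma-\eta-\Delta^0_u)$. We claim
$$\mathbb E'\Xi^\eta_n\le K_\eta(1+L).\tag{11}$$
By (R2), there is $f(s,s')$ whose $T$-mean $Tf$ equals $\Delta^0$ on active pairs. Then $\mathbb E_pf=\gamma$, and (R1) gives
$$\gamma-\eta-\Delta^0\le(\gamma-f-\eta/2)+(f-Tf-\eta/2)+K\Delta.$$
Under $\mathbb Q$, the partial sums of the first bracket are a martingale with bounded increments, plus a negative linear drift and $O(1)$. The same holds for the second bracket under $\mathbb P$. Both maxima therefore have an exponential moment bounded in $n$. The inequality $\mathbb E_{P_1}X\le D(P_1\|P_2)+\log\mathbb E_{P_2}e^X$ now proves (11).

The adapted process $\sum_{u\le t}(\Delta^0_u-\gamma/2)+\Xi^{\gamma/2}_t$ is nonnegative, and $\omega_t$ is a nonnegative supermartingale. By summation by parts, the $\omega$-weighted sum of the increments of this process has nonnegative mean. Thus
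$$\frac\gamma2\Omega\le\mathbb E\sum\omega_t\Delta^0_t+\mathbb E\sum\omega_t\big(\Xi^{\gamma/2}_t-\Xi^{\gamma/2}_{t-1}\big)\le\mathbb E\Big[1_{\mathcal C^c}\sum\Delta^0_t\Big]+\mathbb E\big[1_{\mathcal C}\Xi^{\gamma/2}_n\big].$$
So $\Omega\le K(1+L)$, and (10) becomes
$$nC-\log M\ge L-K\sqrt{1+L}.\tag{12}$$
Since $F_n\le K\ell$, we may assume $L\le K\ell$. It remains to show $L\ge\kappa\ell+F_n-o(\ell)$. Put $k=n-m$.

**Step 3: the first $k$ steps cost $\kappa\ell$.** In this step we work under $\mathbb P'$ and write $\tau_t=n-t$. Let $T_t$ be the law of $s_{t+1}$ given $\mathcal F_t$, and put
$$\chi_t=1\{(s_t,x_t)\text{ inactive}\}+\|T_t-T(\cdot|s_t,x_t)\|_1.$$
The expected number of inactive steps is at most $K\ell$. By Pinsker's inequality, $\sum\mathbb E'\|T_t-T\|_1^2\le K$ and $\sum\mathbb E'\|Q_t-Q\|_1^2\le K\ell$. We use two consequences.

(a) *For every fixed $f(s,x,s')$, we have $\sum_{t\le k}\mathbb E'f_t/\tau_t=\ell\,\mathbb E_pf+o(\ell)$.*

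To see this, use (R2) to replace $f$ by a function of $(s,s')$ with the same active $T$-means, and then replace that function by its $Q$-mean. By Cauchy–Schwarz the total error is $O(\sqrt{\ell/m})$. Now apply Lemma 3.

(b) *If $\mathbb P'(|Y_t|>x)\le2e^{-cx^2\tau_t}$ for all $x>0$ and $t\le k$, then $\sum_{t\le k}\mathbb E'|Y_t|\chi_t=O(\sqrt\ell)$.*

For the indicator in $\chi_t$, truncate $|Y_t|$ at $\ell/\sqrt m$, which gives $o(1)$. For the other term, use Cauchy–Schwarz.

Let $\delta_t=\mathbb E'[\phi_t|\mathcal G_t]$ and $\tilde\phi_t=\phi_t-\delta_t$. Let $\mathcal K=\mathcal F$ if $\beta>0$, and $\mathcal K=\mathcal G$ if $\beta=0$. Put $\tilde e_t=e_t-\mathbb E'[e_t|\mathcal K_t]$. Define $\tilde\xi_t$ in the same way if $\beta>0$, and set $\tilde\xi_t=0$ otherwise.

For a sequence $f$, define the Hardy transform
$$(Hf)_t=\sum_{u<t,\ u\le k}\frac{f_u}{\tau_u},\qquad\text{so that}\qquad\sum_{t\le n}(Hf)_t=\sum_{t\le k}f_t.$$
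If two of the centered sequences are martingale differences for the same filtration, then orthogonality and (a) give
$$\mathbb E'\Big[(H\tilde f)_n\sum_{t\le k}\tilde f'_t\Big]=\sum_{t\le n}\mathbb E'[(H\tilde f)_t(H\tilde f')_t]=\sum_{t\le k}\frac{\mathbb E'\tilde f_t\tilde f'_t}{\tau_t}=\langle f,f'\rangle\ell+o(\ell).\tag{13}$$
The centering terms are negligible, because their means in absolute value are at most $K\mathbb E'(\chi_t+\|Q_t-Q\|_1)$.

Our test process is the $\mathcal K$-martingale
$$G=\begin{cases}\nu^{-2}H(\tilde e+\tilde\phi),&\beta=0,\\ \nu^{-2}H\big(\tilde e+(1-1/\beta)^+\tilde\xi\big),&\beta>0.\end{cases}$$
By Azuma's inequality, $G_t$ has the tails required in (b), and $G_n$ has those tails with $m$ in place of $\tau_t$. By (13),
$$\nu^2\sum_{t\le n}\mathbb E'G_t^2=2\kappa\ell+o(\ell).\tag{14}$$

*The deadline constraint.* By (9), $\sum_{t\le n}j_t$ is a constant plus $\Lambda+O(1)$. We have $\mathbb E'G_n=0$, $\mathbb E'|\Lambda|\le\mathbb E'\Lambda+1\le K\ell$ and $|\Lambda|\le Kn$. Truncating $G_n$ at $\ell/\sqrt m$ gives $\mathbb E'[G_n\sum_{t\le n}j_t]=o(1)$.

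Splitting $\phi,e,\xi$ into martingale differences and drifts gives $\|\sum_{t>k}j_t\|_2\le K\sqrt{m\ell}$. Since $\|G_n\|_2\le K/\sqrt m$, those terms contribute $O(\sqrt\ell)$.

By (b), centering $e_t$ and $\xi_t$ costs another $O(\sqrt\ell)$. Indeed, their $\mathcal F_t$-means are at most $K\chi_t$ in absolute value, and $G_n$ may be replaced by $G_t$ against any $\mathcal K_t$-measurable variable. When $\beta=0$, $\xi_t$ vanishes on active steps, so truncation bounds its contribution by $o(1)$. Therefore
$$-\sum_{t\le k}\mathbb E'G_t\delta_t=\mathbb E'\Big[G_n\sum_{t\le k}(\tilde\phi_t+\tilde e_t+\tilde\xi_t)\Big]+o(\ell).\tag{15}$$

*The cross terms.* If $\beta=0$, the right side of (15) is $2\kappa\ell+o(\ell)$ by (13). If $\beta>0$, two of its terms involve different filtrations.

The first is $\sum_{u,t\le k}\mathbb E'[\tilde e_u\tilde\phi_t]/\tau_u$. The terms with $t<u$ vanish. The diagonal is $o(\ell)$, since $e\perp\phi$. For $t>u$ we have $\mathbb E'[e_u\tilde\phi_t]=0$, so only the centering of $e_u$ remains. Its total contribution is $O(\sqrt\ell)$, by (b) with $Y_u=\tau_u^{-1}\sum_{u<t\le k}\tilde\phi_t$.

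For the second, $(H\tilde\phi)_t$ is $\mathcal F_t$-measurable. Thus Cauchy–Schwarz and (13) give
$$\Big|\mathbb E'\Big[(H\tilde\xi)_n\sum_{t\le k}\tilde\phi_t\Big]\Big|=\Big|\sum_{t\le n}\mathbb E'[(H\tilde\xi)_t(H\tilde\phi)_t]\Big|\le\beta\nu^2\ell+o(\ell).$$
For $\beta>0$ we have $\alpha^2+(1-1/\beta)^+(\beta^2-\beta)=2\kappa$. So in every case
$$-\sum_{t\le k}\mathbb E'G_t\delta_t\ge2\kappa\ell-o(\ell).\tag{16}$$

*From drift to divergence.* Let $\hat G_t=\mathbb E'[G_t|\mathcal G_t]$, which is a $\mathcal G$-martingale. The variational inequality for divergence and Taylor's theorem give
$$d_t\ge-\hat G_t\delta_t-\tfrac12\hat G_t^2\nu^2(s_t)-K|\hat G_t|^3.\tag{17}$$
The cubic terms have total mean $o(1)$. By orthogonality and (14), $\sum_{t\le k}\tau_t\mathbb E'(\hat G_{t+1}-\hat G_t)^2\le K\ell$. Also $\mathbb E'\hat G_t^4\le K/\tau_t^2$. So Cauchy–Schwarz gives
$$\sum_{t\le k}\mathbb E'\Big[|\hat G_{t+1}^2-\hat G_t^2|+\hat G_t^2\|Q_t-Q\|_1\Big]\le K\sqrt{\ell/m}.$$
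Lemma 3 therefore lets us replace $\nu^2(s_t)$ by $\nu^2$ when summing the means of (17). With (14), (16) and $\mathbb E'\hat G_t^2\le\mathbb E'G_t^2$, we obtain
$$\mathbb E'\sum_{t\le k}d_t\ge\kappa\ell-o(\ell).\tag{18}$$

**Step 4: finishing costs $F_n$.** Write $Z=Z_{k+1}$, and let $\varrho$ be the expected remaining reward given $\mathcal F_{k+1}$ under $\mathbb P$. Since $\mathbb E\omega_t$ is nonincreasing, $\mathbb E'(1-Z)\le K\Omega/n\le K\ell/n$.

Fix a history $s_1,\dots,s_{k+1}$. At most $|\mathcal S|^m$ messages have $Z>0$. Call such a message *good* if $1-Z\le n^{-1/2}$. Assign it the value
$$\mathrm{val}=\begin{cases}\lambda\varrho-\lambda\gamma n(1-Z),&\text{if it is good},\\ \lambda\varrho-K_1m,&\text{otherwise},\end{cases}$$
where $K_1$ is large.

The continuations of any $q$ good messages form a code of length $m$. By (3), the $q$-th largest good value is at most $mg-F_n-\log q$. Hence $\sum e^{\mathrm{val}}\le Km\,e^{mg-F_n}$. Writing $\mathsf H$ for the $\mathbb P'$-entropy of $\mu$ given $\mathcal G_{k+1}$, Gibbs' inequality gives
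$$\mathsf H+\mathbb E'\mathrm{val}\le mg-F_n+O(\log m).\tag{19}$$

Given the history, a continuation has $\mathbb P'$-probability $\mathbb P'(\mu|\mathcal G_{k+1})\prod T/Z$. Thus $\mathbb E'\sum_{t>k}d_t\ge\mathbb E'\sum_{t>k}i_t-\mathsf H$. Given $\mathcal F_{k+1}$, the laws $\mathbb P$ and $\mathbb P'$ differ by $1-Z$ in total variation. So (6) gives
$$\mathbb E'\sum_{t>k}(d_t+\Delta_t)\ge mg-\mathsf H-\lambda\mathbb E'\varrho-K.\tag{20}$$

The last term of $L$ is at least $\lambda\mathbb E'[(1-Z)1_{\rm good}\sum_{t\le k}\Delta^0_t]$. By (11), this is at least
$$\lambda(\gamma-\eta)k\,\mathbb E'[(1-Z)1_{\rm good}]-K_\eta\ell/\sqrt n.\tag{21}$$
Moreover, $\mathbb P'(\text{not good})\le K\ell/\sqrt n$. By (19), the lower bounds (20) and (21) sum to at least $F_n-K\eta\ell-o(\ell)$, with $K$ independent of $\eta$. Add (18), let $\eta\downarrow0$, and use (12). ∎

### B.2 Proof of Theorem 1: achievability

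Fix $\kappa'>\kappa$ and an initial state. Put $n_1=n-m-\lceil\sqrt\ell\rceil$.

**Step 1: chaining the stages.** For an offset $|z_0|\le\sqrt{n_1}$, let the surplus after $t$ steps be $z_0+\iota_t-tC$. Run the stage of Section 5 with $N=n_1$, then with $N'$, and so on while $N>\sqrt\ell$. Each stage starts from the current surplus. If that surplus exceeds $N^{0.52}$ in absolute value, or the stages are finished, use $\pi$ until time $n_1$. The definition is recursive, since $\iota_t$ depends only on the policy up to time $t$.

During a stage, $P(s_{u+1}|s_1,\dots,s_u)/Q(s_{u+1}|s_u)=1+O(N^{-0.44})$. The logarithms of these ratios have conditional means $O(N^{-0.88})$. By Azuma's inequality, their sum is at most $N^{0.2}$ in absolute value, except with probability $2e^{-cN^{0.28}}$.

With Lemma 2, it follows that the next surplus exceeds $N'^{0.52}$ with probability at most $e^{-N^{0.01}}$, and has second moment at most $KN'$. Both statements are restricted to the event that the stage is run.

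There are $O(\log\ell)$ stages. The chain rule and convexity of divergence give
$$D(P\|\mathbb Q)\le\kappa'\ell+O(\log\ell).$$
The surplus has bounded increments. Summing failure probabilities over all stages, and then over those with $N\ge\ell^{200}$, shows that its final value $z_*$ satisfies
$$\Pr(|z_*|>K\sqrt\ell)\le m^{-2},\qquad\Pr(|z_*|>K\ell^{200})\le n^{-2}.\tag{22}$$
Only active pairs are used, and $\mathbb E\sum i_t=\mathbb E\iota_{n_1}+D(P\|\mathbb Q)$. So (6) yields
$$\lambda\mathbb E\sum_{t\le n_1}r_t\ge\lambda n_1W+z_0-\kappa'\ell-K\sqrt\ell.\tag{23}$$
The constants do not depend on $z_0$.

**Step 2: the short code.** Take a code attaining (3), with $M_0$ messages and initial state $s^\circ$. By (24) below and $F_n\le K\ell$, its divergence from $\mathbb Q$, its expected number of inactive steps and $nP_e$ are all $O(\ell)$. Fano's and Pinsker's inequalities, with $j=\phi+e+\xi$, then give $\log M_0\le mC+K\sqrt{m\ell}$.

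Give each message the value $\lambda(\text{expected reward})-\lambda\gamma n(\text{error probability})$. The values are at most $Km$, and their mean is $mg-F_n-\log M_0\ge-Km$. Hence $M_1\ge M_0/(Km)$ messages have value at least the mean minus one. Keep only these. Each has error probability at most $Km/n$.

**Step 3: sending the rank.** Use the policy of Step 1 as a random code with
$$M_{\rm in}=\big\lfloor M_1\exp(n_1C-z_0-K_2\sqrt\ell)\big\rfloor$$
messages, where $K_2$ is large. By (8) and (22), the rank exceeds $M_1$ with probability at most $2m^{-2}$. It exceeds $e^{m(C+\eta_0)}$ with probability at most $2n^{-2}$.

For up to $\lceil\sqrt\ell\rceil$ further steps, the controller follows $\pi$ until it reaches $s^\circ$. This fails with probability at most $Ke^{-c\sqrt\ell}$. If it succeeds and the rank is at most $M_1$, the controller sends the rank with the short code, starting at the hitting time.

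Otherwise it sends the rank in the last $m$ steps with an emergency code. This is an independent random code with $\lceil e^{m(C+\eta_0)}\rceil$ messages, drawn from $\pi_\theta$ with $I(\theta)=C+3\eta_0$.

The receiver first looks for a unique emergency codeword with $\sum\log(T/Q_\theta)\ge m(C+2\eta_0)$ over the last $m$ steps. Failing that, it uses the short decoder. By Markov's inequality, each unused codeword passes this test with probability at most $e^{-m(C+2\eta_0)}$. By Lemma 3 and Azuma's inequality, a used one fails it with probability at most $e^{-cm}$.

For fixed codebooks, the error therefore satisfies $\varepsilon\le Km/n+\varepsilon_1$, where $\varepsilon_1$ has mean at most $3n^{-2}$ over the codebooks. Let $R$ be the expected total reward. An emergency has probability $o(1/m)$. So (23) and Step 2 give
$$\lambda\,\mathbb E[R-\gamma n\varepsilon]\ge\lambda nW+z_0+mC-\log M_0-F_n-\kappa'\ell-K\sqrt\ell.$$
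Choose $z_0=\log M_0-mC+F_n+\kappa'\ell+K_3\sqrt\ell$ with $K_3$ large. Then $|z_0|\le Km$, as permitted. Since $\Pr(\varepsilon>\sigma)\le Kn^{-2}$ and $|R-\gamma n\varepsilon|\le Kn$, some codebooks satisfy
$$\varepsilon\le\sigma,\qquad R-\gamma n\varepsilon\ge nW+\sqrt\ell.$$
Their size is $\log M_{\rm in}=nC-\kappa'\ell-F_n-O(\sqrt\ell)$.

**Step 4: abandoned messages.** Put $f=(1-\sigma)/(1-\varepsilon)$ and enlarge the message set to $\lfloor M_{\rm in}/f\rfloor$. The new messages follow a policy with $\Delta^0=0$ and count as errors. The total error is at most $\sigma$. By (7), the reward falls short of $nV_{\max}$ by at most
$$f(nV_{\max}-R)+K\le(1-\sigma)\gamma n-f\sqrt\ell+K\le n(V_{\max}-V).$$
The code is feasible. Letting $\kappa'\downarrow\kappa$ completes the proof. ∎

### B.3 Proof of Theorem 2

**Lower bound.** For a code in (3) with state law $P$, the mutual information between message and states is $\mathbb E\sum i_t-D(P\|\mathbb Q)$. By Fano's inequality and (6), its objective is at least
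$$D(P\|\mathbb Q)+\mathbb E\sum\Delta_t+\lambda\gamma nP_e/2-K.\tag{24}$$
In particular, $F_n\ge-K$.

**A coarse controller.** Let $m/2\le m'\le m$ and $\sqrt\ell\le N_*=O(\ell)$. Divide $m'$ steps into epochs, each of which halves the remaining time $\tau$, up to rounding. A balance $b$ starts at $m'C$ and decreases by $\log(T/Q_\theta)$ at each step, where $\pi_\theta$ is the policy in use.

If an epoch starts with $\tau\ge N_*$ and $|b/\tau-C|\le\eta_0$, use a value $\theta\in m^{-1}\mathbb Z$ with $|I(\theta)-b/\tau|\le K/m$ throughout it. From the first epoch at which either condition fails, use $\theta=0$.

By Lemma 3, within a controlled epoch $b/\tau$ changes by $(\text{martingale}+O(1))/\tau$, where the martingale has bounded increments. Freeze $b/\tau$ when control ends. At a fixed remaining time $\tau$, the squared martingale weights sum to at most $K/\tau$. Hence
$$\Pr(|b/\tau-C|>x)\le Ke^{-cx^2\tau}.$$
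Thus $\mathbb E\theta^2\le K/\tau$ at the start of each epoch. Also, outside an event of probability $Kme^{-cN_*}$, we have $b\le(C+\eta_0)\tau+KN_*$ throughout and $|b|\le KN_*$ at the end.

It follows that $\mathbb E\sum\log(Q_\theta/Q)\le K\log m$ and $\mathbb E\sum i_t\le m'C+KN_*$. By (6), the expected reward is at least $m'W-KN_*$.

There are at most $e^{K\log^2m}\le e^{N_*}$ sequences of epoch parameters. The joint probability of a path and one such sequence is at most the corresponding product of the $Q_\theta$. So at each time, $\iota_t\ge m'C-b-2N_*$ except with probability $e^{-N_*}$.

Take a random code with $M=\lfloor e^{m'C-K_4N_*}\rfloor$, where $K_4$ is large. By (8), outside an event of probability $Kme^{-cN_*}$,
$$O_t\le\tfrac12e^{(C+\eta_0)(m'-t)}\qquad\text{for all }0\le t\le m'.\tag{25}$$
At $t=m'$, this means that maximum-likelihood decoding is correct.

**Upper bound.** Take $m'=m$ and let $N_*$ be a large multiple of $\ell$. The mean error is then at most $1/n$. Averaging the objective in (3) over codebooks gives $F_n\le K\ell$.

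**The case $C<C_0$.** Decrease $\eta_0$ so that $C+2\eta_0<C_0$. Take $N_*=\sqrt\ell$ and $m'=m-\lceil K_5\log m\rceil$, with $K_5$ large.

The controller monitors (25), which holds at $t=0$. One step multiplies $O_t$ by at most a constant. So at the first violation the rank is at most $1+Ke^{(C+\eta_0)(m'-t)}$, and the controller sends it with an error-free code in $m'-t+K$ steps.

In the final $O(\log m)$ steps, it always sends the time of the violation, or the fact that none occurred, again without error. This code never errs. Violations cost $o(1)$ in mean reward, so $F_n\le K\sqrt\ell$.

**Positive kernels.** Let $T_{\min}>0$ be the smallest transition probability, and put $q=\lfloor\ell/(2\log(1/T_{\min}))\rfloor$. By (24), a minimizing code has $P_e\le K\ell/n$.

Apply its decoder after replacing the last $q$ states by a fixed string. The resulting error is at most $P_eT_{\min}^{-q}\le K\ell/\sqrt n$. Use Fano's inequality and (6) on the first $m-q$ steps, and (7) on the rest. This gives $F_n\ge q(g-\lambda V_{\max})-K$.

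It remains to show $g>\lambda V_{\max}$. By (1), the difference is the mean of $D(T\|Q)+\Delta$ under a reward-optimal occupation measure. If it vanished, that measure would use only active rows equal to $Q(\cdot|s)$, and by irreducibility it would visit every state. By (R2), every state would then have a single active action, contradicting (R3). ∎

### B.4 Proof of Lemma 1

Let $w$ be a maximizer. Suppose that a possible transition out of a visited state has probability zero under $w$. Mix $w$, with weight $\epsilon$, with the occupation measure of the uniform policy. This gains order $\epsilon\log(1/\epsilon)$ and loses $O(\epsilon)$, a contradiction.

Since $T$ is communicating, $w$ therefore visits every state, and its kernel $Q$ is positive on every possible transition. So $I(\cdot,T)$ is differentiable at $w$, with gradient $D(T(\cdot|s,x)\|Q(\cdot|s))$. The Karush–Kuhn–Tucker conditions give (1), with equality on active pairs.

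Fix the active set and the zero set of $\Delta$, and let $k_s$ be the rank of the active rows at $s$. Equation (1) expresses $r$ smoothly through $Q$, $g$, $h$ modulo constants, and the nonzero values of $\Delta$. These parameters have total dimension
$$\sum_s(k_s-1)+|\mathcal S|+|\mathcal S||\mathcal X|-\#\{\Delta=0\}.$$
If (R1) or (R2) fails, this is less than $|\mathcal S||\mathcal X|$, so $r$ lies in a null set.

If $I(w,T)>0$, some state has two active actions, and the active occupation measures form a polytope of positive dimension. Failure of (R3) then confines $r$ to a proper subspace. There are finitely many choices of the two sets, so the exceptional rewards form a null set. ∎

### B.5 Proof of Lemma 2

The variables $b_t,\theta_t,v_t$ are functions of the states. Let $\tilde P$ be the state law that uses $Q_{\theta_t}$ until one of the first two conditions in (5) occurs, and $Q$ afterwards. We analyze $\tilde P$ with these variables frozen at that time, and then compare it with the real law. Put $\bar\theta=N^{-0.44}$.

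**Step 1: the visible variables.** Under $\tilde P$, the conditional mean of $\hat j_t$ is $\theta_t\nu^2(s_t)$, and
$$\theta_{t+1}-\theta_t=\frac{\theta_t-\hat j_t/\nu^2}{\tau_t-1}.\tag{26}$$
Apply Lemma 3 to $1-\nu^2(s)/\nu^2$ with weights $\theta_t/(\tau_t-1)$. It shows that $\theta_t-\theta_1$ is a martingale with increments at most $K/\tau_t$, plus $O(1/N'+\bar\theta^2\log N)$.

Since $|\theta_1|\le KN^{-0.48}$, we get $\tilde{\mathbb E}\theta_t^2\le K/N'$. By Azuma's inequality, the first condition in (5) has probability at most $2e^{-cN^{0.02}}$.

Up to $O(\bar\theta)$, the increment of $v_t$ is $\Pi(j^2+2a_tj)-(\Pi(j+a_t))^2$. For $a_t=0$, its $p$-mean is $\|j-\Pi j\|^2$. For $a_t=a$, equation (4) gives $\langle a,j\rangle=\langle\Pi a,\phi\rangle=-\zeta\nu^2-\langle\xi,\phi\rangle$. The mean is then
$$\|j\|^2+2\langle a,j\rangle-\|e\|^2-(1-\zeta)^2\nu^2=(\beta^2-\zeta^2)\nu^2=-d_-.$$
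By Lemma 3, $v_t-\bar v_t$ is a martingale with bounded increments plus $O(N\bar\theta)$. So the second condition in (5) has probability at most $2e^{-cN^{0.8}}$.

**Step 2: the divergence of $\tilde P$.** Put $\Psi_t=\nu^2\tau_t\theta_t^2/2$ and $\Sigma_t(s)=\mathbb E_p[(\Pi(j+a_t))^2|s]$. Step $t$ contributes divergence $\theta_t^2\nu^2(s_t)/2+O(\bar\theta^3)$. By (26), this divergence plus the conditional mean of $\Psi_{t+1}-\Psi_t$ equals
$$\frac{\Sigma_t(s_t)}{2\nu^2\tau_t}+\frac{\theta_t^2}2\big(\nu^2-\nu^2(s_t)\big)+O(\bar\theta^3+\bar\theta/\tau_t).$$
Sum up to the freezing time, and apply Lemma 3 with weights $1/\tau_t$ and $\theta_t^2$. All remainders are $o(1)$.

If $\beta=0$, the $\rho$-mean of $\Sigma_t$ is $\|j\|^2=2\kappa\nu^2$. If $\beta>0$, it is at most $2\kappa'\nu^2$ for $t>t_1$, by (4). The first $t_1$ steps contribute $O(1)$, because $N-t_1\ge cN$. Since $\Psi\ge0$,
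$$D(\tilde P\|\mathbb Q)\le\kappa'\log(N/N')+K(1+z^2/N).\tag{27}$$

**Step 3: the hidden surplus stays Gaussian.** Let $\varphi_v$ be the $\mathcal N(0,v)$ density. Suppose that $y_t$ has density $\varphi_v$, with $v=v_t$. Since $y\varphi_v(y)/v=-\varphi_v'(y)$, the joint density of the next state and $y_{t+1}=y$, on the event that the stage does not stop at time $t$, is at most
$$Q_{\theta_t}(s'|s)\sum_x\big[A_x\varphi_v(y-k_x)-B_x\varphi_v'(y-k_x)\big].\tag{28}$$
Only the range $|y|\le N^{0.01}\sqrt v+K$ matters. In this range every summand is nonnegative, which justifies dropping the stopping indicator.

By Taylor's theorem, the sum in (28) equals
$$\varphi_v-\varphi_v'\sum_x(A_xk_x+B_x)+\tfrac12\varphi_v''\sum_x(A_xk_x^2+2B_xk_x)+O(N^{0.03}v^{-3/2})\varphi_v.$$
The first sum is zero by the definition of $\hat j_t$. The second is $v_{t+1}-v_t$. Since $\partial_v\varphi_v=\varphi_v''/2$ and $v\ge N'/3$, the whole expression equals $(1+O(N^{-1.32}))\varphi_{v_{t+1}}(y)$.

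The update is linear and positive, so we can iterate this upper bound. On the event of no stop before time $t$, the real joint density of the path and $y_t$ is at most
$$(1+KN^{-0.32})\,\tilde P(s_1,\dots,s_t)\,\varphi_{v_t}(y_t).\tag{29}$$

**Step 4: conclusion.** By (29), Step 1 and the Gaussian tail bound, the stage stops with probability at most $KNe^{-cN^{0.02}}\le\exp(-N^{0.015})$.

If it does not stop, then $z'=b_{\rm end}+y_{\rm end}-y_1$, with $b_{\rm end}=-\nu^2N'\theta_{\rm end}$ and $v_{\rm end}\le2N'$. So (5) gives $|z'|\le KN^{0.46}$. Step 1 and (29) give $\mathbb Ez'^2\le KN'$, because $|z'|\le KN$ even when the stage stops.

Finally, the state law conditioned on not stopping is at most $(1+KN^{-0.32})\tilde P$. We have $\tilde{\mathbb E}(\log d\tilde P/d\mathbb Q)^+\le D(\tilde P\|\mathbb Q)+1\le KN^{0.04}$. So this conditional law has divergence at most $D(\tilde P\|\mathbb Q)+K$ from $\mathbb Q$. The law conditioned on stopping has divergence at most $KN$. Convexity and (27) prove the divergence bound. ∎
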